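# Robustness of Least-Squares Self-Tuning Regulation with Unknown Input Gain to Small Unmodeled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the Åström–Wittenmark self-tuning regulator when its model is wrong. All coefficients, including the input gain, are estimated by ordinary least squares (LS), with no projection, normalization, dead zone or probing. The plant is linear and time invariant, and may have infinite order and colored noise. In an exponentially weighted norm, it lies within a sufficiently small distance $\epsilon$ of a minimum-phase model with unit delay that satisfies coprimeness and degree conditions. The innovations are i.i.d., sub-Gaussian and atomless. Under zero reference, and from every initial estimate with nonzero gain, we prove that the closed loop is almost surely stable, with output variance within $O(\epsilon^2)$ of the minimum. The feedback coefficients converge with squared error $O(\log\log n/n)$. The gain estimate converges to a deterministic limit within $O(\epsilon)$ of the true gain, although the information about it grows only logarithmically and the energy of the modeling error can grow linearly. The limit is determined by a Lyapunov equation, and it can differ from the true gain even when the regulator becomes exactly optimal. Stability also holds for bounded deterministic references whose mean power exceeds a constant multiple of $\epsilon$.

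## 1. Introduction

An adaptive controller always operates on a plant that its model describes only approximately. The self-tuning regulator (STR) of Åström and Wittenmark [3] fits the model

$$A(z)y_{n+1}=B(z)u_n+w_{n+1},\qquad A(z)\triangleq1+\sum_{i=1}^pa_iz^i,\quad B(z)\triangleq\sum_{j=1}^qb_jz^{j-1},\tag{1.1}$$

by least squares (LS) and applies certainty-equivalent (CE) control. Here $z$ is the backward shift and $p,q\ge1$. We study this algorithm when the output $y_n$, the input $u_n$ and the noise $w_n$ actually satisfy

$$\mathcal A(z)y_{n+1}=\mathcal B(z)u_n+\mathcal C(z)w_{n+1},\tag{1.2}$$

where $\mathcal A,\mathcal B,\mathcal C$ are power series close to $A,B,1$. The regulator knows only $p$ and $q$. In particular, it does not know the sign of the input gain $b_1$.

When (1.1) is exact, Guo and Chen [10] proved stability and optimality for known gain, and Guo [9] obtained rates and logarithm laws. For unknown gain, these works either modify the gain estimate or require a rich reference. Kumar [11] treated Gaussian noise for plants outside a null set. Liu [14] recently proved stability, optimality and consistency of the unmodified regulator for every bounded reference, under coprimeness and degree conditions. Liu's analysis shows that the fluctuations of the regulator supply information of order $\log n$ about the gain. Lai and Robbins [12] found a related effect for slope estimates in stochastic approximation.

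For inexact models, the examples of Egardt [8] and Rohrs et al. [20] and the bursting analysis of Anderson [2] showed that adaptive loops can be fragile. Robustness has usually been obtained by changing the algorithm. Praly [18] and Praly, Lin and Kumar [19] use normalization and projection, with a known sign and lower bound for the gain. Their controllers also tolerate disturbances without statistical structure. Miller [16] and Li [13] confine the estimates to a known compact set. Chen et al. [7] bound the gain of a CE loop for a misspecified first-order plant with known input gain. For colored noise, Ljung [15] obtained convergence under a positive real condition and boundedness assumptions. We know of no global convergence theorem for the unmodified STR with unknown gain and an inexact model.

There are two obstacles. Under zero reference, information of order $\log n$ competes with a modeling error of energy $\epsilon^2n$. The usual bound on the squared gain error is then $\epsilon^2n/\log n$, which allows the estimate to drift through zero however small $\epsilon$ is. Also, the modeling error grows with the signals, and unnormalized LS gives the largest signals the most weight. Does the STR still converge, and what does it then identify?

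We prove that it converges almost surely under zero reference, for every sufficiently small mismatch and under the assumptions of Section 2. Its feedback tends to the nearby regulator whose output is uncorrelated with the regressors. Such regulators were identified as possible limits in [3]. We also compute the limit of the gain estimate.

The proof has three parts. A division argument for power series bounds the effective modeling error in terms of the *smallest* eigenvalue of the information matrix, which controls large signals. Averaging then shows that the bias in the gain equation is small relative to the information, as long as a normalized gain estimate stays away from zero. Finally, an energy identity shows that this normalized estimate cannot stay near zero and, at late times, can cross that region only toward the correct sign.

Sections 2 and 3 give the formulation and results. Section 4 treats large signals, Section 5 the information growth, and Section 6 stability and rates. Section 7 determines the limit of the gain estimate, and Section 8 gives an example.

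### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|v\|_P^2\triangleq v^TPv$, $\Delta v_n\triangleq v_{n+1}-v_n$ and $\mathsf L_n\triangleq\log\log n$. Sums $\sum_{t<n}$ start at $t=0$, or at the first index at which the summand is defined. For $F(z)=\sum_{k\ge0}F_kz^k$, put $\|F\|_r\triangleq\sum_k|F_k|r^k$. The real series with finite norm form a Banach algebra $\mathcal W_r$.

The constants $C,c>0$ depend only on the nominal model and its orders, the radius $R$, the noise law and the reference bound introduced below. They do not depend on $\epsilon$, the true plant or the initial data. A constant $C_\delta$ may also depend on $\delta$. In pathwise estimates, constants in $O(\cdot)$ may depend on anything except the time indices. A statement holds at *late* times if, almost surely, it holds for all indices beyond a finite random time. Inequalities involving $C,c$ or $\asymp$ are meant in this sense.

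## 2. Problem Formulation

### 2.1. Model and regulator

Put $d\triangleq p+q$ and

$$x_n\triangleq(y_n,\ldots,y_{n-p+1},u_{n-1},\ldots,u_{n-q+1})^T,\qquad \varphi_n\triangleq(u_n,x_n^T)^T.$$

The nominal model (1.1) reads $y_{n+1}=\theta^T\varphi_n+w_{n+1}$. Write $\theta=b_1(1,-(K^0)^T)^T$, so that $u_n=(K^0)^Tx_n$ is its minimum variance regulator.

The reference $y_n^*$ is deterministic and bounded. With $h_n\triangleq\varphi_n^TP_n\varphi_n$, the STR is

$$\widehat\theta_{n+1}=\widehat\theta_n+\frac{P_n\varphi_n}{1+h_n}(y_{n+1}-\widehat\theta_n^T\varphi_n),\qquad P_{n+1}^{-1}=P_n^{-1}+\varphi_n\varphi_n^T,\qquad \widehat\theta_n^T\varphi_n=y_{n+1}^*.\tag{2.1}$$

Write $\widehat\theta_n=\widehat b_n(1,-K_n^T)^T$, so that $u_n=K_n^Tx_n+y_{n+1}^*/\widehat b_n$. The values $P_0>0$ and $\widehat\theta_0$ are arbitrary, subject to $\widehat b_0\ne0$.

Equation (1.2) holds for all integers $n$, with the plant at rest in the remote past. The values $u_t$, $t<0$, and $w_t$, $t\le0$, are arbitrary constants, finitely many of which are nonzero. This allows any finite initial history.

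### 2.2. Assumptions

**Assumption 2.1.** The variables $w_n$, $n\ge1$, are i.i.d., sub-Gaussian and atomless, with mean zero and variance $\sigma^2$.

**Assumption 2.2.** The polynomial $B$ has no zeros in $|z|\le1$ and is coprime to both $A$ and $A-1$. Also, $\deg A=p$ or $\deg B=q-1$.

Fix any $R>1$ such that $B$ has no zeros in $|z|\le R$.

**Assumption 2.3.** We have $\mathcal A(0)=\mathcal C(0)=1$ and, for some $\epsilon>0$,

$$\|\mathcal A-A\|_R+\|\mathcal B-B\|_R+\|\mathcal C-1\|_R\le\epsilon.$$

Compared with [14], the noise condition is stronger and coprimeness of $A$ and $B$ is added. Let $\mathcal F_n\triangleq\sigma(w_1,\ldots,w_n)$. Given $\mathcal F_n$, the estimate $\widehat b_{n+1}$ either equals $\widehat b_n$ or is a nonconstant affine function of $w_{n+1}$. Hence the gain estimate almost surely never vanishes, as in [14, Appendix B].

### 2.3. Control and identification objectives

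The closed loop is *stable* if $\sum_{t<n}(y_t^2+u_t^2)=O(n)$ almost surely. For a stabilizing feedback $u_t=K^Tx_t$, let $\mathbb E_K$ denote expectation for the stationary closed loop with plant (1.2), and put

$$f(K)\triangleq\mathbb E_K[x_ty_{t+1}].$$

**Lemma 2.4.** *There is a neighborhood of $K^0$ such that, for all sufficiently small $\epsilon$, each $K$ in it stabilizes (1.2) and $f$ has exactly one zero $K^*$ in it. Moreover, $|K^*-K^0|\le C\epsilon$ and $\Omega\triangleq\mathbb E_{K^*}[x_tx_t^T]\succeq cI$.*

The proof is in Section 4.1. Our objectives are stability, convergence of $K_n$ to $K^*$, and convergence of $\widehat b_n$.

## 3. Main Results

In this section Assumptions 2.1–2.3 hold with $\epsilon\le\epsilon_0$. The threshold $\epsilon_0>0$ depends on the same quantities as $C$, and thus not on $\widehat\theta_0$, $P_0$ or the initial history.

### 3.1. Stability and self-tuning

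**Theorem 3.1.** *Under zero reference, the STR is stable and, almost surely,*

$$\frac1n\sum_{t<n}y_t^2\longrightarrow\mathbb E_{K^*}[y_t^2]\le\sigma^2+C\epsilon^2,\qquad \limsup_{n\to\infty}|\widehat\theta_n-\theta|\le C\epsilon,$$

$$|K_n-K^*|^2=O\!\left(\frac{\log\log n}{n}\right),\qquad \sum_{t<n}\big(u_t-(K^*)^Tx_t\big)^2\asymp\log n.$$

The proof occupies Sections 4–6.

**Corollary 3.2.** *Suppose also that $\mathcal A$ and $\mathcal C$ are polynomials of degree at most $p$, and that $\mathcal B$ is a polynomial of degree at most $q-1$. Under zero reference, $K_n$ converges almost surely to the minimum variance regulator of (1.2), and the average squared output converges to $\sigma^2$.*

*Proof.* The feedback $\mathcal Bu_t=(\mathcal A-\mathcal C)y_{t+1}$ has the form $u_t=K^Tx_t$ with $|K-K^0|\le C\epsilon$. It gives $y_t=w_t$, so $f(K)=0$ and $K=K^*$. ∎

This is the self-tuning property proposed in [3] for ordinary LS in colored noise, here with estimated gain and $\mathcal C$ near $1$.

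### 3.2. Limit of the gain estimate and logarithm law

Under the feedback $K^*$, all multiples of $(1,-(K^*)^T)^T$, including zero, predict equally well. The limiting prediction error therefore does not determine the gain estimate. Define

$$H\triangleq Df(K^*),\qquad \Sigma\triangleq\sum_{k\in\mathbb Z}\mathbb E_{K^*}[x_ty_{t+1}y_{t+k+1}x_{t+k}^T],\qquad \Gamma\triangleq\mathbb E_{K^*}[y_{t+1}^2x_t^T\Omega^{-1}x_t].$$

For $|b/b_1-1|\le1/10$, let $X(b)$ solve the Lyapunov equation

$$\Theta_bX+X\Theta_b^T=b^{-2}\Omega^{-1}\Sigma\Omega^{-1},\qquad \Theta_b\triangleq b^{-1}\Omega^{-1}H-\tfrac12I.\tag{3.1}$$

**Theorem 3.3.** *In this range of $b$, equation (3.1) is uniquely solvable, and*

$$b^2\operatorname{tr}(\Omega X(b))=\Gamma\tag{3.2}$$

*has exactly one solution $b^*$. Under zero reference, almost surely,*

$$\widehat b_n\longrightarrow b^*,\qquad \sum_{t<n}\big(u_t-(K^*)^Tx_t\big)^2\sim\frac{\Gamma}{(b^*)^2}\log n.$$

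The proof is in Section 7.

**Remark 3.4.** For an exact model, (3.2) reduces to $b/(2b_1-b)=1$, in agreement with the consistency theorem of [14]. Section 8 shows that $b^*$ can differ from the true gain even in the setting of Corollary 3.2.

### 3.3. References with positive mean power

Put $E_n\triangleq\sum_{t<n}(y_{t+1}^*)^2$.

**Theorem 3.5.** *There is a constant $C_1$ such that, if $\liminf E_n/n>C_1\epsilon$, then the STR is stable and, almost surely,*

$$\limsup_{n\to\infty}\frac1n\sum_{t<n}(y_{t+1}-y_{t+1}^*)^2\le\sigma^2+C\epsilon,\qquad \limsup_{n\to\infty}|\widehat\theta_n-\theta|^2\le C\epsilon.$$

The proof is in Section 4. No richness is required, so each nonzero constant set point is covered when $\epsilon$ is small enough.

## 4. Large Signals

From now on, Assumptions 2.1–2.3 hold, and $\epsilon_0$ is decreased finitely many times. By rescaling the input, together with $\widehat\theta_0$ and $P_0$, we take $b_1=1$. In this section the reference may be nonzero.

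### 4.1. Regressor decomposition and LS identities

For $v\in\mathbb R^d$, write $v^T\varphi_t=v_u(z)u_t+v_y(z)y_{t+1}$, where $\deg v_u<q$, $\deg v_y\le p$ and $v_y(0)=0$. Put

$$\mathsf P_v\triangleq v_uA+v_yB,\qquad \mathsf Q_v\triangleq v_u(A-1)+v_yB.$$

If $\mathsf P_v=0$, coprimeness makes $(v_u,v_y)$ a polynomial multiple of $(B,-A)$. The multiplier is constant by the degree condition, and zero because $v_y(0)=0$. Thus $v\mapsto\mathsf P_v$ is an isomorphism onto the polynomials of degree less than $d$. The same argument with $A-1$ shows that $v\mapsto\mathsf Q_v$ has kernel $\mathbb R\theta$. For the nominal plant,

$$B(z)v^T\varphi_t=\mathsf P_v(z)\theta^T\varphi_t+\mathsf Q_v(z)w_{t+1}.\tag{4.1}$$

*Proof of Lemma 2.4.* Take $v=(1,-K^T)^T$ and $\mathcal D=v_u\mathcal A+v_y\mathcal B$. By (1.2),

$$\mathcal Dy_{t+1}=\mathcal B\,v^T\varphi_t+v_u\mathcal Cw_{t+1},\qquad \mathcal Du_t=\mathcal A\,v^T\varphi_t-v_y\mathcal Cw_{t+1}.\tag{4.2}$$

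For the nominal plant and $K=K^0$, we have $\mathcal D=B$, which is invertible in $\mathcal W_R$. Near this point the closed-loop filters belong to $\mathcal W_R$ and depend smoothly on $(K,\mathcal A,\mathcal B,\mathcal C)$. Hence $f$ is also smooth in these variables.

For the nominal plant, $f(K)=\mathbb E_K[x_tx_t^T](K-K^0)$. Its derivative at $K^0$ is positive definite by (4.1), since $\mathsf Q_v\neq0$ for every nonzero $v$ with first coordinate zero. The implicit function theorem completes the proof. ∎

Put $\theta^\circ\triangleq(1,-(K^*)^T)^T$ and $\pi_t\triangleq(\theta^\circ)^T\varphi_t$. By (4.2),

$$\varphi_t=\varphi_t^o+(\Phi\pi)_t,\qquad x_t=x_t^o+(\mathcal T\pi)_t,\qquad y_{t+1}=\pi_t+w_{t+1}+\eta_t+(\mathcal E\pi)_t.\tag{4.3}$$

Here $\varphi_t^o,x_t^o,\eta_t$ are filters of $w_t,w_{t-1},\ldots$, and $\mathcal T(0)=0$. All the filters have $R$-norm at most $C$. The filter $\mathcal E$ and the filter defining $\eta$ have $R$-norm at most $C\epsilon$. Also $\|\Phi-\Phi^0\|_R\le C\epsilon$, where $v^T\Phi^0=\mathsf P_v/B$. The stationary mean of $x_t^o\eta_t$ is $f(K^*)=0$. Filters of the noise differ from their stationary versions by exponentially small terms, so the ergodic theorem applies to them.

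Define

$$\zeta_t^2\triangleq1+\sum_{k\ge0}R^{-k}w_{t-k}^2,\qquad m_t^2\triangleq\sum_{k\ge0}R^{-k}\pi_{t-1-k}^2.$$

Then

$$\begin{gathered}|x_t^o|\le C\zeta_t,\quad |\eta_t|\le C\epsilon\zeta_t,\quad |x_t-x_t^o|\le Cm_t,\quad |(\mathcal E\pi)_t|\le C\epsilon m_{t+1},\\ |x_t|+|y_{t+1}|\le C(\zeta_{t+1}+m_{t+1}).\end{gathered}\tag{4.4}$$

The Borel–Cantelli lemma, the strong law and summation of a geometric series give, respectively,

$$\zeta_n^2\le C\log n,\qquad \sum_{t<n}\zeta_t^8\le Cn,\qquad \sum_{i\le t\le j}m_t^2\le C\Big(m_i^2+\sum_{i\le t<j}\pi_t^2\Big).\tag{4.5}$$

We use (4.4) and (4.5) throughout without further mention.

As in [14], we isolate the gain by a Schur complement. In the coordinates $(\pi,x)$, write the predictor as $\widehat\theta_n^T\varphi=s_n\pi+\upsilon_n^Tx$, so that $s_n=\widehat b_n$. The information matrix and the normal equation become

$$M_n=\begin{pmatrix}\mu_n&g_n^T\\g_n&G_n\end{pmatrix}=M_0+\sum_{t<n}\binom{\pi_t}{x_t}\binom{\pi_t}{x_t}^T,$$

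$$\binom{T_n}{S_n}\triangleq M_n\binom{s_n-1}{\upsilon_n}=\binom{T_0}{S_0}+\sum_{t<n}\binom{\pi_t}{x_t}(y_{t+1}-\pi_t).$$

Put

$$k_n\triangleq G_n^{-1}g_n,\quad J_n\triangleq\mu_n-k_n^TG_nk_n,\quad \rho_n\triangleq\upsilon_n+s_nk_n,\quad \xi_n\triangleq\pi_n-k_n^Tx_n,\quad \ell_n\triangleq x_n^TG_n^{-1}x_n.$$

Block elimination gives

$$\rho_n=k_n+G_n^{-1}S_n,\qquad J_n(s_n-1)=T_n-k_n^TS_n,\qquad M_n^{-1}\binom{\pi_n}{x_n}=\binom{\xi_n/J_n}{G_n^{-1}x_n-k_n\xi_n/J_n}.\tag{4.6}$$

The rank-one updates are

$$\begin{gathered}\Delta J_n=\frac{\xi_n^2}{1+\ell_n},\qquad \Delta(J_ns_n)=\frac{\xi_n(y_{n+1}-\rho_n^Tx_n)}{1+\ell_n},\qquad \Delta\rho_n=G_{n+1}^{-1}x_n(y_{n+1}-\rho_n^Tx_n),\\ h_n=\ell_n+\xi_n^2/J_n,\qquad 1+h_n=(1+\ell_n)J_{n+1}/J_n.\end{gathered}\tag{4.7}$$

Let $\lambda_n\triangleq\lambda_{\min}(P_n^{-1})$. Since $1/J_n=(P_n)_{11}$, we have $\lambda_n\le J_n$. Finally, put $r_n\triangleq1+n+\sum_{t<n}(y_{t+1}-y_{t+1}^*)^2$. Invertibility of $1+\mathcal E$ and the identity $\det P_{t+1}^{-1}=(1+h_t)\det P_t^{-1}$ give

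$$r_n\asymp n+\mu_n,\qquad |x_n|^2+\sum_{t<n}|\varphi_t|^2\le Cr_n,\qquad \sum_{t<n}\frac{h_t}{1+h_t}\le C\log r_n.\tag{4.8}$$

### 4.2. The effective modeling error

The direct bound on the energy of the modeling error is $C\epsilon^2(n+\mu_n)$. By adapting the model to the data, we can replace $\mu_n$ by $\lambda_n$.

**Lemma 4.1.** *For each late $n$ there is a vector $\theta'$, depending on $n$ and the sample path, such that $|\theta'-\theta|\le C\epsilon$ and $\eta_t'\triangleq y_{t+1}-w_{t+1}-\theta'^T\varphi_t$ satisfies*

$$\sum_{t<n}\eta_t'^2\le C\epsilon^2(n+\lambda_n).$$

*Proof.* We claim that every unit vector $v$ admits a division

$$\mathcal E=\vartheta^T\Phi+\mathcal G\,v^T\Phi,\qquad \vartheta\in\mathbb R^d,\quad |\vartheta|+\|\mathcal G\|_1\le C\epsilon.\tag{4.9}$$

Fix a unit vector $v_0$, and choose $r\in[1,R]$ such that $\mathsf P_{v_0}$ has no zero on $|z|=r$. Factor $\mathsf P_{v_0}=\mathsf P_-\mathsf P_+$ according to the zeros inside and outside this circle. Then $\mathsf P_+$ is invertible in $\mathcal W_r$. For $|a|<r$, the map $F\mapsto(F(z)-F(a))/(z-a)$ is bounded in $\|\cdot\|_r$. Hence division by $\mathsf P_-$, with a polynomial remainder of degree less than $d$, is a bounded operation. Every such remainder equals $\mathsf P_\vartheta$ for some $\vartheta$. It follows that

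$$(\vartheta,\mathcal G)\mapsto\vartheta^T\Phi^0+\mathcal G\,v_0^T\Phi^0=(\mathsf P_\vartheta+\mathcal G\mathsf P_{v_0})/B$$

has a bounded right inverse on $\mathcal W_r$. By a Neumann series, a uniformly bounded right inverse exists for all $(v,\Phi)$ near $(v_0,\Phi^0)$. A finite cover of the unit sphere proves (4.9).

Now take a unit $v$ with $v^TP_n^{-1}v=\lambda_n$. By (4.3), $\sum_{t<n}(v^T\Phi\pi)_t^2\le C(\lambda_n+n)$. For $\theta'=\theta^\circ+\vartheta$, equations (4.3) and (4.9) give

$$\eta'=\eta-\vartheta^T\varphi^o+\mathcal G(v^T\Phi\pi),$$

and the bound follows. ∎

The minimum of the regularized LS criterion equals the sum of the squared prediction errors weighted by $1/(1+h_t)$. Evaluating the criterion at $\theta'$ gives

$$\sum_{t<n}\frac{(y_{t+1}-y_{t+1}^*)^2}{1+h_t}\le\sum_{t<n}(w_{t+1}+\eta_t')^2+O(1)\le C(n+\epsilon^2\lambda_n).\tag{4.10}$$

The normal equation and the inequality $\|\sum_{l<t}\varphi_la_l\|_{P_t}^2\le\sum_{l<t}a_l^2$ give, for $t\le n$,

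$$\|\widehat\theta_t-\theta'\|_{P_t^{-1}}^2\le C\epsilon^2(n+\lambda_n)+3W_t,\qquad W_t\triangleq\Big\|\sum_{l<t}\varphi_lw_{l+1}\Big\|_{P_t}^2\le Cn.\tag{4.11}$$

For adapted regressors and sub-Gaussian noise, $W_n=O(1+\log\det(P_0P_n^{-1}))$ almost surely [1, Theorem 1]. Thus $W_n=O(\log r_n)$.

### 4.3. Large signals are informative

The next proof adapts arguments of Guo and Chen [10] and Guo [9].

**Lemma 4.2.** *Almost surely, $\log r_n=o(n)$ along every sequence of indices with $J_n=O(n)$. On the event $\inf_t|s_t|>0$, the same holds along every sequence with $\lambda_n=O(n)$.*

*Proof.* In both cases $\lambda_n=O(n)$. By (4.10), the numbers $\alpha_t\triangleq(y_{t+1}-y_{t+1}^*)^2/(1+h_t)$ satisfy $\sum_{t<n}\alpha_t=O(n)$. The nonnegative sequence

$$\beta_t\triangleq\operatorname{tr}(P_t-P_{t+1})+\operatorname{tr}(G_t^{-1}-G_{t+1}^{-1})$$

is summable. Since $|\varphi_t|^2\operatorname{tr}(P_t-P_{t+1})\ge h_t^2/(1+h_t)$, we have $h_t\le1+\beta_t|\varphi_t|^2$. Likewise, $\ell_t\le1+\beta_t|x_t|^2$.

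In the first case, (4.7) and (4.8) give $1+h_t\le(J_{t+1}/J_t)(2+O(\beta_tr_t))$. In the second, (4.11) gives $|\widehat\theta_t|^2=O(n)$ for $t\le n$. The control law then yields $|\varphi_t|^2=O(nr_t)$, so $1+h_t\le2+O(n\beta_tr_t)$. In either case, iterating $r_{t+1}=r_t+1+\alpha_t(1+h_t)$ gives

$$\log r_n\le O(\log n)+\sum_{t<n}\log(1+O(n\alpha_t\beta_t)).$$

For fixed $t_0$, the terms with $t<t_0$ contribute $O(\log n)$. By $\log(1+a)\le\sqrt a$ and the Cauchy–Schwarz inequality, the others contribute $O(n(\sum_{t\ge t_0}\beta_t)^{1/2})$. Let $t_0\to\infty$. ∎

**Lemma 4.3.** *Almost surely, along every sequence with $\log r_n=o(n)$, we eventually have*

$$\min\{\mu_n+E_n,n\}\le C(\lambda_n+\epsilon n).$$

*Proof.* We may assume that $\tau^2\triangleq\lambda_n/n+\epsilon$ is below a small constant. Put $e_t\triangleq y_{t+1}-y_{t+1}^*-w_{t+1}$, which is $\mathcal F_t$-measurable. By (4.10) and Lemma 4.1,

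$$\sum_{t<n}\frac{(e_t+w_{t+1})^2}{1+h_t}\le\sum_{t<n}w_{t+1}^2+C\epsilon n.$$

By (4.8) and the Cauchy–Schwarz inequality, $\sum_{t<n}w_{t+1}^2h_t/(1+h_t)=o(n)$. Lemma A.1 controls the cross term, so $\sum_{t<n}e_t^2/(1+h_t)\le C\epsilon n$.

Let $\mathcal I$ consist of the $t\in[d,n)$ with $h_{t-l}\le1$ for $0\le l<d$. By (4.8), it omits only $o(n)$ indices. Let $A',B'$ be the polynomials of the model $\theta'$, and define $\mathsf P_v',\mathsf Q_v'$ from them. For a unit $v$ with $v^TP_n^{-1}v=\lambda_n$,

$$B'v^T\varphi_t=\mathsf P_v'(e_t+y_{t+1}^*)+\mathsf Q_v'w_{t+1}-v_u\eta_t'.$$

Consequently $\sum_{t\in\mathcal I}(\mathsf P_v'y_{t+1}^*+\mathsf Q_v'w_{t+1})^2\le C\tau^2n$. Restoring the omitted indices changes this sum by $o(n)$, by the Cauchy–Schwarz inequality. By the strong law for the finitely many lagged products involved, the full sum is at least $\sigma^2|\mathsf Q_v'|^2n-o(n)$, where $|\cdot|$ is the norm of the coefficient vector.

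Hence $|\mathsf Q_v|\le C\tau$, and $v$ is within $C\tau$ of $\mathbb R\theta^\circ$. We can therefore write $v^T\varphi_t=v_1(\pi_t-\kappa^Tx_t)$ with $|v_1|\ge c$ and $|\kappa|\le C\tau$. This gives

$$\mu_n\le C\lambda_n+C\tau^2(n+\mu_n),$$

so $\mu_n\le C\tau^2n$. Finally, summing the squares of $y_{t+1}^*=\pi_t+\eta_t+(\mathcal E\pi)_t-e_t$ over $\mathcal I$ gives $E_n\le C\tau^2n$. ∎

**Lemma 4.4.** *For every sufficiently large constant $C_1$, the following hold almost surely, with $C$ independent of $C_1$.*

1. *At late times with $\mu_n+E_n\ge C_1\epsilon n$, we have $J_n\ge\epsilon n$ and $(s_n-1)^2\le C\epsilon$.*
2. *At those of these times with $\mu_n\le n$, we have $|\widehat\theta_n-\theta|^2\le C\epsilon$.*
3. *If $\mu_n+E_n\ge C_1\epsilon n$ for all large $n$, then $|\widehat\theta_n-\theta|^2\le C\epsilon$ and $\sum_{t<n}(\pi_t-y_{t+1}^*)^2\le C\epsilon n$ for all large $n$.*

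*Proof.* Along a sequence with $\mu_n+E_n\ge C_1\epsilon n$ and $\log r_n=o(n)$, Lemma 4.3 and (4.11) eventually give

$$\lambda_n\ge\epsilon n,\qquad |\widehat\theta_n-\theta|^2\le C\epsilon.\tag{4.12}$$

This proves (2). By Lemma 4.2, it also proves (1) at times with $J_n\le n/\epsilon$. If $J_n>n/\epsilon$, then (4.11) gives $(s_n-\theta_1')^2\le C(n+\epsilon^2\lambda_n)/J_n\le C\epsilon$, which completes (1).

In (3), we have $\inf_t|s_t|>0$ by (1). Thus (4.12) applies when $\lambda_n\le n/\epsilon$. For larger $\lambda_n$, (4.11) gives the parameter bound directly. Since $\pi_t-y_{t+1}^*=(\theta^\circ-\widehat\theta_t)^T\varphi_t$, we obtain

$$\sum_{t<n}(\pi_t-y_{t+1}^*)^2\le C\epsilon(n+\mu_n).$$

This implies $\mu_n\le Cn$, and then the assertion. ∎

*Proof of Theorem 3.5.* Part (3) and (4.3) give stability, the parameter bound and $\sum_{t<n}e_t^2\le C\epsilon n$. By Lemma A.1, $\sum_{t<n}e_tw_{t+1}=o(n)$, which gives the tracking bound. ∎

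Fix $C_1$ larger than the constant $C$ in part (3). Under zero reference, the conclusion of that part contradicts its hypothesis. Therefore, almost surely,

$$\mu_n<C_1\epsilon n\quad\text{for infinitely many }n.\tag{4.13}$$

## 5. Information Growth

The reference is zero in Sections 5–8. Put $\kappa_n\triangleq K_n-K^*$. Then

$$\pi_n=\kappa_n^Tx_n,\qquad \kappa_n=-\upsilon_n/s_n=k_n-\rho_n/s_n,\qquad \xi_n=-\rho_n^Tx_n/s_n.\tag{5.1}$$

### 5.1. The energy of the estimate

Let $U_n\triangleq\rho_n^TG_n\rho_n$. Since $\widehat\theta_n^T\varphi_n=0$, the recursion (2.1) gives

$$\Lambda_n\triangleq\widehat\theta_n^TP_n^{-1}\widehat\theta_n=J_ns_n^2+U_n,\qquad \Delta\Lambda_n=\frac{h_ny_{n+1}^2}{1+h_n}=\|\Delta\widehat\theta_n\|_{P_{n+1}^{-1}}^2.\tag{5.2}$$

This monotonicity is the LS counterpart of a property of the gradient regulator found by Becker, Kumar and Wei [4]. The same quadratic form appears in the analysis of the second-order perceptron [6].

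Call $n$ *calm* if $\mu_n\le c_0n$. By (4.3) and Lemma 2.4, we can fix $c_0\in(0,1)$ so that, at late calm times,

$$G_n\asymp nI,\qquad |k_n|^2\le C\mu_n/n,\qquad \|k_n^T\mathcal T\|_R\le\tfrac12.$$

We take $\epsilon_0$ small enough that $2C_1\epsilon_0\le c_0$.

**Lemma 5.1.** *At all late times, $\Lambda_n\ge c\log n$. At late calm times,*

$$|S_n|\le C\epsilon\sum_{t<n}m_{t+1}(\zeta_t+m_t)+O(\sqrt{n\mathsf L_n}),\qquad \|S_n\|_{G_n^{-1}}^2\le C\epsilon^2\mu_n+O(\mathsf L_n),\tag{5.3}$$

$$U_n\le3\mu_n+O(\mathsf L_n),\qquad \mu_n\le2J_n+C\Lambda_n,\tag{5.4}$$

$$\Lambda_n\le CJ_n+C\sum_{t<n}\frac{\zeta_{t+1}^2h_t}{1+h_t}+O(1)\le C(J_n+\log^2n).\tag{5.5}$$

*Proof.* Adding (4.10) to the sum of the increments in (5.2), and using $\lambda_t\le Cr_t$, gives $r_t\le C(t+\Lambda_t)$. For the lower bound we may assume $\Lambda_n\le\sqrt n$. Then $r_t\le Ct$ for $\sqrt n\le t\le n$, so $h_t/(1+h_t)=\varphi_t^TP_{t+1}\varphi_t\ge cy_t^2/t$ for $\sqrt n\le t<n$. With $\bar y_t\triangleq\min\{y_t^2,1\}$,

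$$\Lambda_n\ge c\sum_{\sqrt n\le t<n}\bar y_t\bar y_{t+1}/t.$$

Since $\inf_a\mathbb E\min\{(a+w_1)^2,1\}>0$, we have $\mathbb E[\bar y_t\bar y_{t+1}\mid\mathcal F_{t-1}]\ge c$. The deviations from these conditional means, divided by $t$, form a convergent series, as it is the sum of two $L^2$-bounded martingales. Thus $\Lambda_n\ge c\log n$.

Next, by (4.3),

$$S_n=S_0+\sum_{t<n}\big(x_tw_{t+1}+x_t^o\eta_t\big)+\sum_{t<n}\big((x_t-x_t^o)\eta_t+x_t(\mathcal E\pi)_t\big).$$

At calm times, the first sum is $O(\sqrt{n\mathsf L_n})$ by Lemma A.1 and (A.1). This gives the first bound in (5.3), and the Cauchy–Schwarz inequality gives the second. The bounds (5.4) follow from (5.3), $\rho_n=k_n+G_n^{-1}S_n$ and $\mu_n=J_n+\|k_n\|_{G_n}^2$.

For (5.5), put $\pi_t^\perp\triangleq\pi_t-k_n^Tx_t$. Then $\sum_{t<n}(\pi_t^\perp)^2\le J_n$ and $\pi=(1-k_n^T\mathcal T)^{-1}(\pi^\perp+k_n^Tx^o)$. Hence $|y_{t+1}|\le|(F\pi^\perp)_t|+C\zeta_{t+1}$ for a filter with $\|F\|_R\le C$. Insert this in (5.2) and use (4.8). ∎

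### 5.2. The bias in the gain equation

Define the normalized gain estimate

$$\omega_n\triangleq s_n\sqrt{J_n/\Lambda_n}\in[-1,1].$$

For $0<\delta<1$, call $n$ *$\delta$-regular* if it is calm and $|\omega_n|\ge\delta$. At late $\delta$-regular times, $|\rho_t/s_t|^2\le C_\delta J_t/t$. Therefore

$$h_t\le C_\delta|x_t|^2/t,\qquad |\kappa_t|^2\le C_\delta\mu_t/t,\qquad |\kappa_t|^2\le C_\delta\epsilon.\tag{5.6}$$

The third bound follows from the second if $\mu_t<C_1\epsilon t$, and from Lemma 4.4(2) otherwise.

**Lemma 5.2.** *Fix $\delta$, and let $\epsilon$ be small enough in terms of $\delta$. If $[i,j)$ consists of late $\delta$-regular times, then*

$$|T_j-T_i|\le C_\delta\epsilon\big(\mu_j-\mu_i+m_i^2+\sqrt{\mu_j\log j}\big).$$

*Proof.* We have $T_j-T_i=\sum_{i\le t<j}\pi_t(w_{t+1}+\eta_t+(\mathcal E\pi)_t)$. The term with $\mathcal E$ is at most $C\epsilon(\mu_j-\mu_i+m_i^2)$ in absolute value. By Lemma A.1, the term with $w$ is at most $\epsilon(\mu_j-\mu_i)+O(\log(3+\mu_j))$.

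For the term with $\eta$, apply Lemma A.2 with $v_t=\kappa_t$ when $t$ is $\delta$-regular and $|\kappa_t|\le1$, and $v_t=0$ otherwise. By (5.6), $v_t^Tx_t=\pi_t$ on $[i,j)$ and $Q_j=O(\mu_j\log j)$. As $\mu_j\ge\mu_0>0$, both logarithmic remainders are $o(\sqrt{\mu_j\log j})$. Also $|v_t|\zeta_{t+1}^2\le\sqrt{\mu_j}$ on $[i,j)$.

It remains to bound the variation of $\kappa_t$. By (2.1), (4.6) and (5.1),

$$\Delta\kappa_t=-\frac{y_{t+1}}{s_{t+1}(1+h_t)}\left(G_t^{-1}+\frac{\rho_t\rho_t^T}{J_ts_t^2}\right)x_t.\tag{5.7}$$

If $t$ and $t+1$ are $\delta$-regular, the matrix has norm at most $C_\delta/t$, and $1/|s_{t+1}|\le C_\delta\sqrt{\mu_{t+1}/\log t}$. Thus

$$|\Delta\kappa_t|\zeta_{t+1}^2\le\frac{C_\delta\sqrt{\mu_{t+1}}}{t\sqrt{\log t}}\big(\zeta_{t+1}^4+\zeta_{t+1}^2m_{t+1}^2\big).$$

The terms with $\zeta_{t+1}^4$ sum to at most $C_\delta\sqrt{\mu_j\log j}$. The coefficient of $m_{t+1}^2$ tends to zero because $\mu_{t+1}\le t+1$. Lemma A.2 now gives the result. ∎

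### 5.3. Information lower bound

**Lemma 5.3.** *At all late times, $J_n\ge c\log n$.*

*Proof.* Put $n_l=2^{2^l}$ and let $\beta>0$ be a small constant. By monotonicity, it suffices to exclude that $J_{n_l}\le\beta2^l$ for infinitely many $l$. Starting from such an $l$, decrease $l$ while $J_{n_l}>4J_{n_{l-1}}$. This preserves $J_{n_l}\le\beta2^l$. The process stops within $l/2+O(1)$ steps because $J_n\ge J_0>0$. We obtain arbitrarily large $j$ such that

$$J_n\le4J_j,\qquad J_n\le3\beta\log j,\qquad n=j^2.$$

By Lemma 4.4(1), $j$ and $n$ are calm. By (5.4) and (5.5), $\mu_n=O(\log^2n)$. We now use a comparison from [14]. Since $M_j\preceq M_n$,

$$\mu_j\le2J_n+2k_n^TG_jk_n\le2J_n+C(j/n)\mu_n\le9J_j\le27\beta\log j.$$

For small $\beta$, (5.4) gives $U_j\le\frac34\Lambda_j$. Hence $j$ is $\frac12$-regular, and

$$J_j|s_j|\ge\tfrac12\sqrt{J_j\Lambda_j}\ge c\sqrt{\mu_j\log j}.\tag{5.8}$$

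Let $t_0$ be a time beyond which the preceding lemmas apply. Let $i\ge t_0$ be minimal such that all times in $[i,j]$ are $\frac12$-regular. We claim that

$$|T_i|+m_i^2\le C\mu_j+O(1).$$

This is clear if $i=t_0$. Otherwise $t=i-1$ is not $\frac12$-regular, and we have $\Lambda_t\le C\mu_t$. Indeed, if $t$ is not calm, then $\Lambda_t\le Cr_t\le C\mu_t$. If it is calm, then $U_t\ge\frac34\Lambda_t$ and (5.4) applies.

The Cauchy–Schwarz inequality for $M_t$ gives, at every time,

$$|\mu_t+T_t|\le\sqrt{\mu_t\Lambda_t}.\tag{5.9}$$

So $|T_t|\le C\mu_t$. Moreover, $|\Delta T_t|\le C(\zeta_i^2+m_i^2)$, where $\zeta_i^2\le C\Lambda_t\le C\mu_t$ and $m_i^2\le\mu_j+O(1)$. This proves the claim.

Apply Lemma 5.2 on $[i,j)$, and use (4.6) and (5.3). We obtain

$$J_j|s_j|\le J_j+|T_j|+|k_j^TS_j|\le\big(C\sqrt\beta+C\epsilon+o(1)\big)\sqrt{\mu_j\log j}.$$

This contradicts (5.8) for small $\beta$ and $\epsilon$. ∎

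Put $D_n\triangleq\sqrt{J_n\Lambda_n}$. This sequence is nondecreasing, and $J_ns_n=\omega_nD_n$.

**Lemma 5.4.** *At late calm times,*

$$\Lambda_n+\mu_n\le CJ_n,\qquad |s_n|\le C|\omega_n|,\qquad \|S_n\|_{G_n^{-1}}^2\le C\epsilon^2J_n,\qquad \zeta_n^2+m_n^2\le CD_n.$$

*Proof.* For the first bound, by (5.4) it suffices to bound $\Lambda_n$. By (5.5), we may assume $J_n\le\log^2n$. Then $\mu_n\le C\log^2n$, and all times in $[\log^3n,n]$ are calm. By (4.8), the earlier times contribute $O(\mathsf L_n^2)$ to the sum in (5.5). For the remaining times, (4.7) gives

$$\frac{h_t}{1+h_t}\le\frac{C(\zeta_t^2+m_t^2)}t+\frac{\Delta J_t}{J_{t+1}}.$$

After multiplication by $\zeta_{t+1}^2$, the first terms sum to at most $C\log n$. The second terms sum to at most $CJ_n$, because $\zeta_{t+1}^2\le CJ_{t+1}$ by Lemma 5.3. This proves the first bound. The next two follow from it, (5.3) and Lemma 5.3.

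For the last bound, note that $\pi_ty_{t+1}=\Delta(\mu_t+T_t)$. Summation by parts and (5.9) give

$$\sum_{k\ge0}R^{-k}\pi_{n-1-k}y_{n-k}\le2\sqrt{\mu_n\Lambda_n}+O(1).$$

By (4.3) and Minkowski's inequality, the left side is at least $(1-C\epsilon)m_n^2-Cm_n\zeta_n$. Since $\zeta_n^2\le C\log n\le CD_n$, the bound follows. ∎

## 6. Stability and Convergence Rates

### 6.1. Separation of the gain estimate from zero

Let $\delta_0\le1/2$ be small enough that $|s_n|\le1/4$ at late calm times with $|\omega_n|\le\delta_0$. Call $n$ *low* if it is calm and $\omega_n\le\delta_0$. At late low times $s_n\le1/4$, so Lemma 4.4(1) gives

$$\mu_n<C_1\epsilon n.\tag{6.1}$$

**Lemma 6.1.** *The constant $\delta_0$ can be chosen so that $J_{2n}\ge4J_n$ whenever $n$ is late and all $t\in[n,2n]$ are calm with $|\omega_t|\le\delta_0$.*

*Proof.* Put $v_t=\rho_t/|\rho_t|$, with $v_t=0$ if $\rho_t=0$. On $[n,2n]$, we have $c\Lambda_t/t\le|\rho_t|^2\le C$. By (4.7),

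$$|\Delta v_t|\le C(\zeta_{t+1}^2+m_{t+1}^2)/\sqrt t.$$

Lemma A.2 and (6.1) give $n\le C\sum_{n\le t<2n}(v_t^Tx_t)^2+C\epsilon n+o(n)$. Thus the sum is at least $cn$. Since $\ell_t\le C$, equations (4.7) and (5.1) yield

$$\Delta J_t\ge c\frac{|\rho_t|^2}{s_t^2}(v_t^Tx_t)^2\ge\frac{cJ_n}{\delta_0^2n}(v_t^Tx_t)^2.$$

Hence $J_{2n}\ge cJ_n/\delta_0^2$, with $c$ independent of $\delta_0$. ∎

Fix this $\delta_0$, and define

$$Z_n\triangleq J_ns_n(1-s_n)\le\omega_nD_n.$$

By (4.6) and (5.2),

$$Z_n=\mu_n+T_n-\Lambda_n+S_n^T\rho_n.\tag{6.2}$$

The next lemma shows that $Z_n$ is nearly increasing in the two bands $\delta\le|\omega_n|\le\delta_0$.

**Lemma 6.2.** *Fix $\delta<\delta_0$, and let $\epsilon$ be small enough in terms of $\delta$. Let $i<j$ be late. Suppose that the times in $[i,j)$ are $\delta$-regular, the times in $(i,j]$ are low, and $|\omega_t|\le\delta_0$ for $i<t<j$. With $\mathcal X\triangleq D_i+\mu_j-\mu_i$,*

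$$\Lambda_j-\Lambda_i\le C_\delta\epsilon\mathcal X,\qquad D_j\le C_2\mathcal X,\qquad Z_j\ge Z_i+\mu_j-\mu_i-C_\delta\epsilon\mathcal X,$$

*where $C_2\ge1$ does not depend on $\delta$.*

*Proof.* By (5.2) and (5.6), at late $\delta$-regular times,

$$\Delta\Lambda_t\le C_\delta(\zeta_{t+1}^4+m_{t+1}^4)/t.\tag{6.3}$$

Put $\gamma\triangleq\min\{1,\sqrt{\Lambda_j/\mu_i}\}$. For $i\le t<j$, Lemma 5.4 and (6.1) give

$$m_{t+1}^2/t\le C\epsilon\sqrt{\Lambda_{t+1}/\mu_{t+1}}\le C\epsilon\gamma.$$

Also $\sum_{i\le t<j}m_{t+1}^2\le C\mathcal X$. Repeated use of Lemma 6.1 gives $j/i\le C\sqrt{J_j/J_i}\le C\mu_j/\mu_i$. Hence

$$\sum_{i\le t<j}\frac{\zeta_{t+1}^4}t\le\frac{Cj}i\le\frac{C\mathcal X}{D_i}\le\frac{C\gamma\mathcal X}{\Lambda_i}\le\epsilon\gamma\mathcal X,$$

where the last step uses $\Lambda_i\to\infty$. Thus $\Lambda_j-\Lambda_i\le C_\delta\epsilon\gamma\mathcal X$, which proves the first bound.

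If $\mu_j\ge2\mu_i$, then $D_j\le C\mu_j\le C\mathcal X$. Otherwise $D_j\le\sqrt{2\mu_i\Lambda_j}$, and

$$\sqrt{\mu_i\Lambda_j}\le\sqrt{\mu_i\Lambda_i}+\sqrt{\mu_i/\Lambda_j}\,(\Lambda_j-\Lambda_i)\le CD_i+C_\delta\epsilon\mathcal X.$$

This proves the second bound once $C_\delta\epsilon\le1$.

Lemmas 5.2 and 5.4 now give $|T_j-T_i|\le C_\delta\epsilon\mathcal X$. They also give $|S_t^T\rho_t|\le C\epsilon D_t\le C\epsilon\mathcal X$ for $t=i,j$. Subtracting (6.2) at $i$ from (6.2) at $j$ proves the third bound. ∎

From now on, $\delta\triangleq\delta_0/(4C_2)$.

**Lemma 6.3.** *Every late calm time is $\delta$-regular.*

*Proof.* We distinguish two cases.

*Case 1: infinitely many times are not low.* Fix a late time that is not low. Suppose that a later calm time has $\omega_j<\delta$, and let $j$ be the first one. Let $i$ be the last time before $j$ that is not low.

Since $i+1$ is low, (6.1) shows that $i$ is calm. Hence $\omega_i>\delta_0$, and Lemma 6.2 applies both to $i,j$ and to $i,i+1$. For the second pair it gives, with (5.2),

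$$J_{i+1}(\Delta s_i)^2\le\Delta\Lambda_i\le C\epsilon J_{i+1}.$$

Thus $s_i\le s_{i+1}+C\sqrt\epsilon\le1/2$, and $Z_i\ge\delta_0D_i/2$. For the first pair it then gives

$$\omega_jD_j\ge Z_j\ge(\delta_0/2-C\epsilon)\mathcal X\ge\delta_0\mathcal X/4\ge\delta D_j.$$

This contradicts $\omega_j<\delta$.

*Case 2: all late times are low.* We first bound a single downward step, with no regularity assumption. Write

$$y_{t+1}-\rho_t^Tx_t=\xi_t+w_{t+1}+\tilde\eta_t,\qquad \tilde\eta_t\triangleq\eta_t+(\mathcal E\pi)_t-S_t^TG_t^{-1}x_t.$$

By Lemma 5.4, $\tilde\eta_t^2\le C\epsilon^2D_{t+1}$. The adapted sequence $v_t=\xi_t/(1+\ell_t)$ satisfies $v_t^2\le\Delta J_t$. Lemma A.1 on $[t,t+1)$ gives $|v_tw_{t+1}|\le\frac12\Delta J_t+O(\log J_{t+1})$. Also $|v_t\tilde\eta_t|\le\frac12\Delta J_t+\frac12\tilde\eta_t^2$. By (4.7),

$$\Delta(\omega_tD_t)\ge-C\epsilon^2D_{t+1}-O(\log J_{t+1})\ge-\delta D_{t+1}.\tag{6.4}$$

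Suppose that $\omega_t\ge-\delta$ at some late time. There must be a later time with $\omega_j<-\delta_0$, since otherwise Lemma 6.1 would make $J_n$ grow at least quadratically, contrary to (6.1). Let $j$ be the first such time, and let $i-1$ be the last time before $j$ with $\omega_{i-1}\ge-\delta$.

By (6.4), $\omega_i\ge-2\delta$. Hence $i<j$, and $-\delta_0\le\omega_t<-\delta$ on $[i,j)$. Since $|s_i|\le1/4$, we have $Z_i\ge-\frac52\delta D_i$. Lemma 6.2 gives

$$\omega_jD_j\ge Z_j\ge-3\delta D_i>-\delta_0D_j,$$

a contradiction. Therefore $\omega_t<-\delta$ at all late times in this case. ∎

### 6.2. Proof of Theorem 3.1

By (4.13), choose a late $i$ with $\mu_i<C_1\epsilon i$. If all times in $[i,j)$ are calm, Lemma 6.3 and (5.6) give

$$\mu_j\le\mu_i+C\epsilon(j+\mu_j).$$

Thus $\mu_j\le C\epsilon j$, and $j$ is calm. By induction, all late times are calm and $\delta$-regular. In particular, the closed loop is stable.

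Lemmas 5.2 and 5.3, with $i$ fixed, give $|T_n|\le C\epsilon\mu_n$. Lemma 5.4 gives $|k_n^TS_n|\le C\epsilon J_n$. By (4.6),

$$|s_n-1|\le C\epsilon.\tag{6.5}$$

It follows that $\mu_n\le CJ_ns_n^2\le C\Lambda_n$. Summing (6.3), with $m_{t+1}^2\le C\epsilon t$, gives $\Lambda_n\le C\log n+C\epsilon\mu_n$. Together with Lemma 5.3, this proves $\mu_n\asymp\log n$.

By (5.6), $|\kappa_n|^2=O(\log n/n)$, and hence $m_n^2=O(\log^2n/n)$. The limit of the average squared output follows from (4.3). It equals $\sigma^2$ plus the stationary variance of $\eta_t$, which is at most $C\epsilon^2$. The bound on $\widehat\theta_n-\theta$ follows from (6.5) and Lemma 2.4.

To sharpen the rate, put $\beta_n\triangleq\max_{3\le t<n}|\kappa_t|\sqrt{t/\mathsf L_t}$. Since $|x_t|\le C\zeta_t$ at late times,

$$\sum_{t<n}\sqrt{t+1}\,m_{t+1}^2\le C\beta_n^2\mathsf L_n\sqrt n+O(1).$$

By the Cauchy–Schwarz inequality,

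$$\sum_{t<n}m_{t+1}\zeta_t\le C\beta_n\sqrt{n\mathsf L_n}+O(n^{1/4}).$$

We have $|g_n|\le C\sum_{t<n}m_{t+1}\zeta_t+O(1)$ and $\upsilon_n=G_n^{-1}(S_n-(s_n-1)g_n)$. Hence (5.3) and (6.5) give

$$|\kappa_n|\sqrt{n/\mathsf L_n}\le C\epsilon\beta_n+O(1).$$

For $C\epsilon\le1/2$, this shows that $\beta_n$ is bounded. ∎

The last argument also bounds $g_n$ and $S_n$ by $O(\sqrt{n\mathsf L_n})$. Consequently,

$$U_n=O(\mathsf L_n),\qquad \mu_n-J_n=O(\mathsf L_n).\tag{6.6}$$

## 7. Limit of the Gain Estimate and Logarithm Law

The regulator behaves like a stochastic approximation algorithm with step size $1/(ns_n)$. We prove a quadratic strong law of the kind studied by Pelletier [17], allowing for slow variation of $s_n$. Write $\tilde O$ for bounds up to powers of the logarithm. Finitely many initial terms are ignored.

*Proof of Theorem 3.3.* For the nominal plant, $H=\Omega$, $\Sigma=\sigma^2\Omega$ and $\Gamma=(d-1)\sigma^2$. These quantities depend smoothly on the filters in (4.2), so the mismatch changes them by at most $C\epsilon$. Thus the eigenvalues of $\Theta_b$ have positive real parts, and (3.1) is uniquely solvable.

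Put $\psi(b)\triangleq\operatorname{tr}(\Omega X(b))$ and $\Psi(\tau)\triangleq\psi(\tau^{-1/2})/\Gamma$ for $\tau\in[1.1^{-2},0.9^{-2}]$. For the nominal plant, $\Psi(\tau)=\tau/(2\sqrt\tau-1)$, so $\Psi(1)=1$ and $|\Psi'|\le1/4$. For small $\epsilon$, $\Psi$ therefore maps this interval into itself with Lipschitz constant at most $1/2$. Its fixed point $\tau^*$ gives the unique solution $b^*=(\tau^*)^{-1/2}$ of (3.2).

*Step 1: the energy of the estimate.* Put $y_{t+1}^o\triangleq w_{t+1}+\eta_t$. By (4.3) and (A.1), $G_n=n\Omega+\tilde O(\sqrt n)$. By (4.7), (5.1) and (6.6), $th_t=(x_t^o)^T\Omega^{-1}x_t^o+o(\zeta_t^2)$. Hence

$$t\Delta\Lambda_t=(y_{t+1}^o)^2(x_t^o)^T\Omega^{-1}x_t^o+o(\zeta_{t+1}^4).$$

The ergodic theorem gives $\Lambda_n\sim\Gamma\log n$. Define the $\mathcal F_{n-1}$-measurable variable $\bar s_n\triangleq(\Lambda_{n-1}/\mu_n)^{1/2}$. By (5.2), (6.6) and Theorem 3.1,

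$$\bar s_n-s_n=O\!\left(\frac{\mathsf L_n}{\log n}\right),\qquad \Delta\bar s_n=O\!\left(\frac{\zeta_n^4\mathsf L_n}{n\log n}\right).\tag{7.1}$$

*Step 2: linearization.* By (5.7), $\Delta\kappa_t=\tilde O(1/t)$. Therefore $(F\pi)_t=(Fx^o)_t^T\kappa_t+\tilde O(1/t)$ for each $F\in\mathcal W_R$. By (4.3),

$$x_ty_{t+1}=x_t^oy_{t+1}^o+H_t\kappa_t+\tilde O(1/t),\qquad H_t\triangleq x_t^o\big((1+\mathcal E)x^o\big)_t^T+y_{t+1}^o\big(\mathcal T(x^o)^T\big)_t.$$

For constant $\kappa$, the same calculation is the first-order expansion of the closed loop with feedback $K^*+\kappa$. So $H_t$ has stationary mean $H$.

By (A.1), $\sum_{t<n}x_t^oy_{t+1}^o=\mathcal M_n+O(\log n)$ for a martingale $\mathcal M_n$. Its increments are bounded by $C\zeta_{n+1}^2$, and their stationary version has covariance $\Sigma$.

Put $\Xi_n\triangleq\sum_{t<n}\kappa_t$. Apply (A.1) and Lemma A.1 with the entries of $\kappa_t$ and $\kappa_t\kappa_t^T$ as weights. The part of $H_t$ containing $w_{t+1}$ is already a martingale difference. We obtain

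$$g_n=\Omega\Xi_n+\tilde O(1),\qquad G_n\rho_n=\mathcal M_n+H\Xi_n+\tilde O(1),\qquad \mu_n=\sum_{t<n}\kappa_t^T\Omega\kappa_t+O(1).\tag{7.2}$$

Both $\Xi_n$ and $\mathcal M_n$ are $O(\sqrt{n\mathsf L_n})$. Define

$$\Upsilon_n\triangleq\Xi_n-\bar s_n^{-1}\Omega^{-1}(\mathcal M_n+H\Xi_n).$$

By (5.1), (7.1) and (7.2), $\kappa_n=\Upsilon_n/n+O((n\log n)^{-1/2})$. With $b=\bar s_{n+1}$ and $\iota_n\triangleq b^{-1}\Omega^{-1}\Delta\mathcal M_n$,

$$\Delta\Upsilon_n=(\tfrac12I-\Theta_b)\Upsilon_n/n-\iota_n+O\big(\zeta_n^4(n\log n)^{-1/2}\big).$$

*Step 3: the quadratic strong law.* Let $L(b)$ solve $\Theta_b^TL+L\Theta_b=\Omega$. By (3.1), $b^{-2}\operatorname{tr}(L(b)\Omega^{-1}\Sigma\Omega^{-1})=\psi(b)$. The variable $V_n\triangleq\Upsilon_n^TL(\bar s_n)\Upsilon_n/n$ is $O(\mathsf L_n)$. Expanding its increment and using (7.1), we get

$$\Delta V_n=-\kappa_n^T\Omega\kappa_n+\frac{\iota_n^TL(b)\iota_n}n-\frac{2\Upsilon_n^TL(b)\iota_n}n+o(\zeta_{n+1}^8/n).$$

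The third terms sum to $o(\log n)$ by Lemma A.1, since the squares of their adapted coefficients sum to $O(\mathsf L_n\log n)$. By (7.1), $\bar s_t$ varies by $o(1)$ on each block $[n,2n]$, so the ergodic theorem applies to the second terms on dyadic blocks. Summation and (7.2) give

$$\mu_n=\sum_{t<n}\frac{\psi(\bar s_t)}t+o(\log n).$$

*Step 4: convergence.* By Step 1, $\tau_n\triangleq\bar s_n^{-2}$ satisfies

$$\tau_n=\frac1{\log n}\sum_{t<n}\frac{\Psi(\tau_t)}t+o(1).$$

By (6.5), $\tau_n$ eventually lies in the interval on which $\Psi$ is a contraction. Therefore $\limsup|\tau_n-\tau^*|\le\frac12\limsup|\tau_n-\tau^*|$, and $\tau_n\to\tau^*$. It follows that $s_n\to b^*$ and $\mu_n\sim\Gamma(b^*)^{-2}\log n$. ∎

## 8. An Illustration

Take $p=2$, $q=1$ and the plant

$$y_{n+1}+a_1y_n+a_2y_{n-1}=u_n+w_{n+1}+\gamma w_n,$$

with zero reference and noise satisfying Assumption 2.1. Assumption 2.2 holds for all $a_1,a_2$, and Assumption 2.3 holds with $\epsilon\le\epsilon_0$ when $|\gamma|$ is small. By Corollary 3.2, the STR converges to the minimum variance regulator.

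Here $y_{n+1}=w_{n+1}+(1+\gamma z)^{-1}\pi_n$ and $x_n^o=(w_n,w_{n-1})^T$. Thus

$$\Omega=\sigma^2I,\qquad \Sigma=\sigma^4I,\qquad \Gamma=2\sigma^2,\qquad H=\sigma^2\begin{pmatrix}1&0\\-\gamma&1\end{pmatrix}.$$

After solving (3.1), equation (3.2) becomes

$$\frac b{2-b}+\frac{\gamma^2b}{(2-b)^3}=1.$$

Hence $b^*=1-\gamma^2/2+O(\gamma^4)$. For small $\gamma\ne0$, the control is asymptotically optimal, while the gain estimate converges almost surely to a value below the true gain $1$.

## 9. Conclusion

Near a minimum-phase model satisfying the stated coprimeness and degree conditions, and with i.i.d. sub-Gaussian atomless innovations, the unmodified LS regulator tolerates small linear unmodeled dynamics and noise coloring. Under zero reference, it converges almost surely from every admissible initialization. The limit of its gain estimate is set by the fluctuations of the adaptive loop through (3.2).

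The threshold $\epsilon_0$ is not explicit. The results do not cover nonzero references that fail the mean power condition of Theorem 3.5, nonlinear or time-varying mismatch, or deterministic disturbances.

## Appendix A. Probability Estimates

**Lemma A.1.** *Let $v_t$ be real and adapted, and put $Q_n\triangleq3+\sum_{t<n}v_t^2$. Let $w_t'=w_t$, or let $w_t'=w_t^2-\sigma^2$ and assume $|v_t|\le1$. For each fixed $\gamma>0$, almost surely and uniformly in $0\le i\le j$,*

$$\Big|\sum_{i\le t<j}v_tw_{t+1}'\Big|\le\gamma(Q_j-Q_i)+O(\log Q_j),\qquad \sum_{t<j}v_tw_{t+1}'=O\big(\sqrt{Q_j\log\log Q_j}\big).$$

*Proof.* For some $\lambda_0>0$ and all $|\lambda|\le\lambda_0$, the process $\exp\sum_t(\lambda v_tw_{t+1}'-C\lambda^2v_t^2)$ is a supermartingale. Start it at $\tau_l\triangleq\inf\{t:Q_t\ge l\}$, $l\ge3$, with $\lambda=\pm\lambda_02^{-k}$, $k\ge1$. Its supremum is finite, and exceeds $(kl)^2$ with probability at most $(kl)^{-2}$. By the Borel–Cantelli lemma, uniformly in $k$, $l$ and $n\ge\tau_l$,

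$$\Big|\sum_{\tau_l\le t<n}v_tw_{t+1}'\Big|\le C2^{-k}(Q_n-Q_{\tau_l})+O(2^k\log(kl)).$$

For the first assertion, take $l=\lfloor Q_i\rfloor$, so that $\tau_l\le i$ and $Q_i-Q_{\tau_l}<1$. Fix a large $k$ and use the bound at $n=i$ and $n=j$. For the second, take $l=3$ and $4^k$ of order $Q_j/\log\log Q_j$. ∎

We average by the Poisson equation method [5]. Let $\chi_t$ be $\zeta_t^2$, or a product $(Fw)_t(F'w)_t$ with $\|F\|_R,\|F'\|_R\le C$. Let $\bar\chi$ be its stationary mean. Direct calculation gives $|\mathbb E[\chi_{t+k}\mid\mathcal F_t]-\bar\chi|\le CR^{-k}\zeta_t^2$. Hence $\nu_t\triangleq\sum_{k\ge0}(\mathbb E[\chi_{t+k}\mid\mathcal F_t]-\bar\chi)$ satisfies $|\nu_t|\le C\zeta_t^2$. As $\nu_{t+1}$ is quadratic in $w_{t+1}$,

$$\nu_{t+1}-\mathbb E[\nu_{t+1}\mid\mathcal F_t]=\alpha_tw_{t+1}+\alpha'(w_{t+1}^2-\sigma^2),$$

where $\alpha_t$ is adapted, $|\alpha_t|\le C\zeta_t$, and $\alpha'$ is a constant with $|\alpha'|\le C$. For adapted weights $a_t$, summation by parts gives

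$$\begin{aligned}\sum_{i\le t<j}a_t(\chi_t-\bar\chi)={}&a_i\nu_i-a_{j-1}\nu_j+\sum_{i\le t<j-1}\nu_{t+1}\Delta a_t\\&+\sum_{i\le t<j}a_t\big(\alpha_tw_{t+1}+\alpha'(w_{t+1}^2-\sigma^2)\big).\end{aligned}\tag{A.1}$$

With $a_t=1$, Lemma A.1 yields $\sum_{t<n}(\chi_t-\bar\chi)=O(\sqrt{n\mathsf L_n})$.

**Lemma A.2.** *Let $v_t\in\mathbb R^{d-1}$ be adapted with $|v_t|\le1$. Put $Q_n\triangleq3+\sum_{t<n}|v_t|^2\zeta_t^2$ and*

$$\mathcal V_{ij}\triangleq\sum_{i\le t<j}\big((v_t^Tx_t)^2+m_t^2\big)+\sum_{i\le t<j-1}|\Delta v_t|\zeta_{t+1}^2+\max_{i\le t<j}|v_t|\zeta_{t+1}^2.$$

*Almost surely, uniformly in $0\le i<j$,*

$$\sum_{i\le t<j}|v_t|^2\le C\mathcal V_{ij}+O(\log Q_j),\qquad \Big|\sum_{i\le t<j}v_t^Tx_t\eta_t\Big|\le C\epsilon\mathcal V_{ij}+O(\log Q_j).$$

*Proof.* All sums are over $[i,j)$. Put $\mathcal Q\triangleq Q_j-Q_i$. If $a_t$ is an entry of $v_t$ or of $v_tv_t^T$, then (A.1) and Lemma A.1 give, for each fixed $\gamma>0$,

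$$\Big|\sum a_t(\chi_t-\bar\chi)\Big|\le C\mathcal V_{ij}+\gamma\mathcal Q+O(\log Q_j).\tag{A.2}$$

Taking $\chi_t=\zeta_t^2$ gives

$$\mathcal Q\le C\sum|v_t|^2+C\mathcal V_{ij}+C\gamma\mathcal Q+O(\log Q_j).$$

Next take for $\chi_t$ the entries of $x_t^o(x_t^o)^T$. Since $\Omega\succeq cI$ and $(v_t^Tx_t^o)^2\le2(v_t^Tx_t)^2+Cm_t^2$,

$$\sum|v_t|^2\le C\mathcal V_{ij}+C\gamma\mathcal Q+O(\log Q_j).$$

For small $\gamma$, these bounds imply $\mathcal Q\le C\mathcal V_{ij}+O(\log Q_j)$, which proves the first assertion.

For the second, apply (A.2) to the entries of $x_t^o\eta_t/\epsilon$, whose stationary means vanish. The remaining term satisfies

$$\Big|\sum v_t^T(x_t-x_t^o)\eta_t\Big|\le C\epsilon\sum|v_t|\zeta_tm_t\le C\epsilon(\mathcal Q+\mathcal V_{ij}).\qquad∎$$
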